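# ONE NOISE TERM SUFFICES: A SHORT CONVERGENCE PROOF FOR AMORTIZED NESTEROV'S MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amortized Nesterov's Momentum (Zhou et al., 2019) is an accelerated stochastic method that draws its momentum from an average of $m$ iterates. Its main theorem bounds the error on convex composite problems, both in expectation and with high probability. In this work, we give a simpler, self-contained proof. The usual analysis splits the gradient noise into a martingale and a sum of squares, and must then control both. We keep the noise as a single term and bound its moment generating function by Taylor's theorem. With the original assumptions and step sizes, this gives smaller constants and a purely Gaussian tail.

## 1 INTRODUCTION

Nesterov's method (Nesterov, 1983) was extended to stochastic composite problems by Lan (2012) and Ghadimi & Lan (2012). Zhou et al. (2019; 2020) proposed a variant, AM1-SGD, which refreshes its momentum once every $m$ steps. Theorem 1 of Zhou et al. (2019) gives its convergence rate for every $m$, together with a large-deviation bound on compact domains.

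Their proof follows the pattern of Nemirovski et al. (2009) and Lan (2012). The noise is split into a linear part and a quadratic part. A martingale large-deviation lemma (Lan et al., 2012) handles the first, Jensen's and Markov's inequalities handle the second, and a union bound joins the results. Later analyses of related methods remove the compactness assumption, but they keep both parts (Liu et al., 2023; Eldowa & Paudice, 2023).

In this work, we prove the theorem without the split. This has the following advantages:

- Both parts of the theorem follow from one pathwise inequality with one random term.
- No concentration bound for squared noise is needed, and there is no union bound.
- No concentration theorem is quoted. The scalar inequality we use is proved in one line.
- The exponential term in the failure probability disappears.

The gain is mainly in the high-probability bound. The deterministic estimate for one step is standard, and we prove it in full.

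The idea is as follows. A proximal step naturally produces the inner product of the noise with $x^\star-z^+$, where $z^+$ is the *new* iterate. This term is usually split because its mean is not zero. However, a Chernoff bound only needs the mean to be small, and it is small because the proximal map is nonexpansive.

## 2 PRELIMINARIES: COMPOSITE PROBLEMS AND PROXIMAL STEPS

**Notations** The problem is to minimize $F=f+h$ over a non-empty closed convex set $X\subseteq\mathbb R^d$, where $h$ is proper and convex. Norms are Euclidean. We write $\nabla f$ for a (sub)gradient of $f$ and $\nabla f_i$ for its estimate from a fresh independent sample $i$. The symbol $\mathbb E_i$ denotes expectation over this sample, given the past. For a minimizer $x^\star$ and a starting point $x_0\in X$, let

$$
\Delta(x)\triangleq F(x)-F(x^\star),\qquad R\triangleq\|x_0-x^\star\|.
$$

**Proximal steps** The point $p=\operatorname{prox}_{\alpha h}(w)$ is the minimizer of $2\alpha h(u)+\|u-w\|^2$ over $u\in X$, and is assumed to be available. Since this function is $2$-strongly convex,

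$$
2\alpha h(p)+\|p-w\|^2+\|u-p\|^2\le 2\alpha h(u)+\|u-w\|^2\qquad\text{for all }u\in X. \tag{1}
$$

Let $p'=\operatorname{prox}_{\alpha h}(w')$. Adding (1) for $(w,u)=(w,p')$ and for $(w,u)=(w',p)$ gives $\|p-p'\|^2\le\langle p-p',w-w'\rangle$. Hence the proximal map is nonexpansive:

$$
\|p-p'\|\le\|w-w'\|. \tag{2}
$$

## 3 THE AMORTIZED SCHEMES

Both methods of Zhou et al. (2019) repeat a step due to Auslender & Teboulle (2006). Fix $\eta>0$. Given $y,z\in X$ and $t\ge1$, set $\alpha=\eta t$ and compute

$$
\begin{aligned}
x&=\tfrac1t\, z+\big(1-\tfrac1t\big)\,y,\\
z^+&=\operatorname{prox}_{\alpha h}\big(z-\alpha\nabla f_i(x)\big),\\
y^+&=\tfrac1t\, z^++\big(1-\tfrac1t\big)\,y.
\end{aligned} \tag{3}
$$

We abbreviate this as $(y^+,z^+)=\operatorname{Step}(y,z;t)$.

**AM1-SGD** Let $K=Sm$ and $\tilde x_0=z_0=x_0$. In stage $s=0,\dots,S-1$, put $t_s=1+s/2$ and compute

$$
(y_{k+1},z_{k+1})=\operatorname{Step}(\tilde x_s,z_k;t_s)\quad\text{for } k=sm,\dots,sm+m-1,\qquad \tilde x_{s+1}=\frac1m\sum_{j=1}^m y_{sm+j}.
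$$

The output is $\tilde x_S$.

**AM2-SGD** Let $z_0=\phi_1^0=\dots=\phi_m^0=x_0$. For $k=0,\dots,K-1$, put $t_k=1+k/(2m)$, draw $j_k$ uniformly and independently from $\{1,\dots,m\}$, and compute

$$
(\phi^{k+1}_{j_k},z_{k+1})=\operatorname{Step}(\phi^k_{j_k},z_k;t_k),\qquad \phi_j^{k+1}=\phi_j^k\quad\text{for }j\ne j_k.
$$

The output is $\bar\phi^K=\frac1m\sum_{j}\phi_j^K$.

In the notation of Zhou et al. (2019), $\beta=1-1/t$, and $\eta$ is $\lambda_1/L$ for AM1-SGD and $\lambda_2/L$ for AM2-SGD. These are exactly their reformulated schemes, and the choices of $\eta$ below are theirs.

## 4 CONVERGENCE RESULTS

We work under the hypotheses of the original theorem.

**Assumptions.** *There are $L,M,\sigma\ge0$ such that, for all $x,y\in X$,*

*(a)* $0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|$;

*(b)* $\mathbb E_i[\nabla f_i(x)]=\nabla f(x)$;

*(c)* $\mathbb E_i\big[\|\nabla f_i(x)-\nabla f(x)\|^2\big]\le\sigma^2$.

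We read $1/0$ as $\infty$. We set aside the degenerate cases $R=0$, where the start is optimal, and $L=M=\sigma=0$, where no finite step size is prescribed. Appendix A contains the complete proofs.

**Theorem 1.** *Let $V=\sqrt{\sigma^2+M^2}$, and run AM1-SGD with*

$$
\eta=\min\left\{\frac{2}{3L},\ \frac{R}{2\sqrt m\,V(S+1)^{3/2}}\right\}.
$$

*(a) The expected error obeys*

$$
\mathbb E[\Delta(\tilde x_S)]\le\frac{3LmR^2}{(K+m)^2}+\frac{5RV}{\sqrt{K+m}}\triangleq\mathcal K_1(m).
$$

*(b) Suppose also that $X$ is compact and that $\mathbb E_i\big[\exp\{\|\nabla f_i(x)-\nabla f(x)\|^2/\sigma^2\}\big]\le e$ for all $x\in X$. Let $D_X=\max_{x\in X}\|x-x^\star\|$. Then, for every $\Lambda\ge0$,*

$$
\operatorname{Prob}\left\{\Delta(\tilde x_S)\le\mathcal K_1(m)+\frac{4\Lambda\sigma\cdot\sqrt3D_X}{3\sqrt{K+m}}\right\}\ge1-e^{-\Lambda^2/3}.
$$

*Remark:* Theorem 1 of Zhou et al. (2019) is obtained by replacing $5$ with $8$, $\sqrt3D_X$ with $3R+\sqrt6D_X$, and $e^{-\Lambda^2/3}$ with $e^{-\Lambda^2/3}+e^{-\Lambda}$. Each replacement weakens the statement, so their theorem follows at full strength.

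*Understanding:* Let $\xi=\nabla f_i(x)-\nabla f(x)$. The noise enters the estimate for step (3) only through

$$
\zeta\triangleq\alpha\langle\xi,\,x^\star-z^+\rangle. \tag{4}
$$

Part (a) uses $\mathbb E_i[\zeta]\le\alpha^2\sigma^2$. Part (b) also uses $|\zeta|\le\alpha D_X\|\xi\|$, which holds however $z^+$ depends on $\xi$. Thus $\zeta$ is sub-Gaussian. The usual split bounds a piece of $\zeta$ using $\|\xi\|^2$, which is only sub-exponential. This is the source of both the second concentration argument and the term $e^{-\Lambda}$.

The same one-step estimate recovers the companion result of Zhou et al. (2019).

**Theorem 2.** *Let $F(x_0)<\infty$, and run AM2-SGD with*

$$
\eta=\min\left\{\frac2{3L},\ \frac{R}{\sqrt{2m}\,(\sigma+M)\left(\frac{K-1}m+2\right)^{3/2}}\right\}.
$$

*Then*

$$
\mathbb E[\Delta(\bar\phi^K)]\le\frac{4(m^2-m)\Delta(x_0)+3LmR^2}{(K+2m-1)^2}+\frac{4\sqrt2\,R(\sigma+M)}{\sqrt{K+2m-1}}.
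$$

**Connections with earlier analyses** The individual ingredients are known. Our deterministic estimate is the linear-model argument of Tseng (2008) and Lan (2012), stopped before the noise is split. An unsplit term like (4) appears in Cohen et al. (2018). Bounding its mean by comparison with a noiseless proximal step is a device used by Xiao & Zhang (2014) and Atchadé et al. (2017). Our scalar inequality is a variant of the textbook estimate for sub-Gaussian moment generating functions (see Vershynin (2018)). Our contribution is to apply the exponential moment argument directly to the uncentered term (4). We are not aware of an earlier proof of such a bound by this route, even for $m=1$.

## 5 COMPARISON OF PROOFS

Table 1 compares our high-probability argument with the original one and with the closest alternative we know, that of Liu et al. (2023) (see also Ene & Nguyen (2022)). The latter treats $m=1$ and $h\equiv0$, with general Bregman distances.

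Table 1: What each high-probability proof uses.

| | Zhou et al. (2019), after Lan (2012) | Liu et al. (2023) | This work |
|---|---|---|---|
| Noise terms | Linear and quadratic | Linear and quadratic | The single term (4) |
| Concentration input | A quoted martingale lemma and a separate bound for squares | A joint exponential moment lemma | The scalar inequality (10) |
| Further device | Union bound | Recursively defined weights | None |
| Tail for fixed step sizes | Exponential | Exponential | Gaussian |
| Domain | Compact | May be unbounded | Compact |

The weights of Liu et al. (2023) serve to handle unbounded domains, which our tail argument does not cover. On a compact domain their weights could be dropped, but the quadratic term and the joint lemma would remain.

## 6 CONCLUSIONS

We reproved the convergence guarantees of Amortized Nesterov's Momentum while keeping the noise paired with the new iterate. The resulting term has a small mean and, on a compact domain, a sub-Gaussian tail. These two facts give both parts of the main theorem, in a slightly stronger form.

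# Appendices

## A PROOFS FOR SECTION 4

**Lemma 1.** *If $\eta L\le2/3$, then step (3) and its noise term (4) satisfy $\mathbb E_i[\zeta]\le\alpha^2\sigma^2$ and*

$$
2\eta t^2\Delta(y^+)+\|z^+-x^\star\|^2\le2\eta t(t-1)\Delta(y)+\|z-x^\star\|^2+3\alpha^2M^2+2\zeta. \tag{5}
$$

*When $t=1$, the term containing $\Delta(y)$ is absent.*

### A.1 PROOF OF LEMMA 1

The point $\bar z=\operatorname{prox}_{\alpha h}(z-\alpha\nabla f(x))$ does not depend on $i$, and $\|\bar z-z^+\|\le\alpha\|\xi\|$ by (2). Assumptions (b) and (c) therefore give

$$
\mathbb E_i[\zeta]=\alpha\,\mathbb E_i\big[\langle\xi,\bar z-z^+\rangle\big]\le\alpha^2\sigma^2.
$$

For (5), let $r=\|z^+-z\|$ and

$$
\ell(u)=f(x)+\langle\nabla f(x),u-x\rangle+h(u)-F(x^\star).
$$

The function $\ell$ is convex, and $\ell\le\Delta$ on $X$ by Assumption (a). Since $\|y^+-x\|=r/t$, the upper bound in that assumption gives

$$
t\Delta(y^+)\le t\ell(y^+)+\frac{Lr^2}{2t}+Mr\le(t-1)\Delta(y)+\ell(z^+)+\frac{Lr^2}{2t}+Mr. \tag{6}
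$$

Up to a constant, the proximal objective defining $z^+$ is $2\alpha\big(\ell(u)+\langle\xi,u\rangle\big)+\|u-z\|^2$. Thus (1) at $u=x^\star$, together with $\ell(x^\star)\le0$, gives

$$
2\alpha\ell(z^+)+r^2+\|z^+-x^\star\|^2\le\|z-x^\star\|^2+2\zeta. \tag{7}
$$

Multiply (6) by $2\alpha=2\eta t$ and add (7). The terms in $r$ contribute

$$
2\alpha Mr-(1-\eta L)r^2\le2\alpha Mr-r^2/3\le3\alpha^2M^2,
$$

which proves (5). ∎

All expectations below are finite. Indeed, $2|\zeta|\le2\alpha^2\|\xi\|^2+\frac12\|z^+-x^\star\|^2$, so (5) shows by induction that $\Delta(y^+)$, $\|z^+-x^\star\|^2$ and $\zeta$ are integrable at every step.

### A.2 PROOF OF THEOREM 1A

Let $a_k=\eta t_{\lfloor k/m\rfloor}$ and $\zeta_k$ be the step size and the noise term of step $k$. Put $n=K+m$, so that $t_{S-1}=n/(2m)$, and define

$$
W\triangleq2\eta m\,t_{S-1}^2=\min\left\{\frac{n^2}{3Lm},\ \frac{R\sqrt n}{4V}\right\},\qquad N\triangleq\sum_{k=0}^{K-1}\big(\zeta_k-a_k^2\sigma^2\big).
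$$

Each $a_k$ is at most $\eta n/(2m)=W/n$, and $K\le n$. Hence

$$
\sum_{k=0}^{K-1}a_k^2\le W^2/n. \tag{8}
$$

Add (5) over the $m$ steps of stage $s$. By convexity of $\Delta$,

$$
\begin{aligned}
2\eta m\,t_s^2\Delta(\tilde x_{s+1})+\|z_{(s+1)m}-x^\star\|^2\le{}&2\eta m\,t_s(t_s-1)\Delta(\tilde x_s)+\|z_{sm}-x^\star\|^2\\
&+\sum_{k=sm}^{sm+m-1}\big(3a_k^2M^2+2\zeta_k\big).
\end{aligned}
$$

We have $\Delta\ge0$, $t_0=1$, and $t_s(t_s-1)\le(t_s-\frac12)^2=t_{s-1}^2$ for $s\ge1$. These inequalities therefore telescope to

$$
W\Delta(\tilde x_S)\le R^2+(3M^2+2\sigma^2)\sum_{k=0}^{K-1}a_k^2+2N.
$$

The formula for $W$ gives $R^2/W\le3LmR^2/n^2+4RV/\sqrt n$ and $3V^2W/n\le RV/\sqrt n$. Dividing by $W$ and using (8), we obtain the pathwise bound

$$
\Delta(\tilde x_S)\le\frac{R^2}W+\frac{3V^2W}n+\frac{2N}W\le\mathcal K_1(m)+\frac{2N}W. \tag{9}
$$

Lemma 1 gives $\mathbb E[N]\le0$, and part (a) follows. ∎

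### A.3 PROOF OF THEOREM 1B

If $\sigma=0$, then $N=0$ almost surely and (9) suffices. Assume $\sigma>0$. For all real $c$ and $v$,

$$
e^{cv}-1-cv\ \le\ \tfrac12c^2v^2e^{(c^2+v^2)/2}\ \le\ \tfrac12\big(e^{c^2}-1\big)\big(e^{v^2}-1\big). \tag{10}
$$

The first inequality is Taylor's theorem with $|cv|\le(c^2+v^2)/2$. The second uses $qe^{q/2}\le e^q-1$ for $q\ge0$, which is $q/2\le\sinh(q/2)$.

Fix $\theta\ge0$, and take $c=\theta a_k\sigma D_X$ and $v=\zeta_k/(a_k\sigma D_X)$. Since $z_{k+1}\in X$, we have $|v|\le\|\xi_k\|/\sigma$, where $\xi_k$ is the gradient noise of step $k$. Thus $\mathbb E_{i_k}[e^{v^2}-1]\le e-1<2$. By (10) and Lemma 1,

$$
\mathbb E_{i_k}\big[e^{\theta\zeta_k}\big]\le\theta a_k^2\sigma^2+e^{c^2}\le\big(1+\theta a_k^2\sigma^2\big)e^{c^2}\le\exp\big\{\theta a_k^2\sigma^2+\theta^2a_k^2\sigma^2D_X^2\big\}.
$$

Conditioning successively on the past and using (8), we get

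$$
\mathbb E\big[e^{\theta N}\big]\le e^{\theta^2\rho^2},\qquad\text{where }\rho\triangleq\sigma D_XW/\sqrt n.
$$

Markov's inequality with $\theta=\Lambda/(\sqrt3\rho)$ now gives

$$
\operatorname{Prob}\big\{N>2\Lambda\rho/\sqrt3\big\}\le e^{-\Lambda^2/3}.
$$

Outside this event, $2N/W\le4\Lambda\sigma D_X/\sqrt{3n}$, and (9) proves part (b). ∎

### A.4 PROOF OF THEOREM 2

Let $T_k=\mathbb E\big[\sum_j\Delta(\phi_j^k)\big]$ and $a_k=\eta t_k$. The index $j_k$ is uniform and only that entry changes, so

$$
\mathbb E[\Delta(\phi^k_{j_k})]=T_k/m,\qquad\mathbb E[\Delta(\phi^{k+1}_{j_k})]=T_{k+1}-T_k+T_k/m.
$$

Taking expectations in Lemma 1 gives

$$
2\eta t_k^2T_{k+1}+\mathbb E\|z_{k+1}-x^\star\|^2\le2\eta t_k\big(t_k-\tfrac1m\big)T_k+\mathbb E\|z_k-x^\star\|^2+3a_k^2(\sigma+M)^2.
$$

This telescopes, because $t_k(t_k-\frac1m)\le(t_k-\frac1{2m})^2=t_{k-1}^2$ for $k\ge1$. Now put $n=K+2m-1$, so that $t_{K-1}=n/(2m)$, and

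$$
W\triangleq2\eta m\,t_{K-1}^2=\min\left\{\frac{n^2}{3Lm},\ \frac{R\sqrt n}{2\sqrt2(\sigma+M)}\right\}.
$$

Again $a_k\le W/n$, so (8) holds. Since $T_0=m\Delta(x_0)$ and $T_K\ge m\,\mathbb E[\Delta(\bar\phi^K)]$,

$$
\begin{aligned}
\mathbb E[\Delta(\bar\phi^K)]&\le\frac{2\eta(m-1)\Delta(x_0)+R^2}{W}+\frac{3(\sigma+M)^2W}{n}\\
&\le\frac{4(m^2-m)\Delta(x_0)+3LmR^2}{n^2}+\Big(2\sqrt2+\frac3{2\sqrt2}\Big)\frac{R(\sigma+M)}{\sqrt n}.
\end{aligned}
$$

The constant in parentheses is less than $4\sqrt2$. ∎
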